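\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Bounded Multipliers in Linearly Constrained\\ Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the multiplier of an $\eps$-KKT pair can be kept without exhaustive search, for linearly constrained nonconvex composite problems with a Lipschitz gradient, a compact domain, and a KKT point. From a feasible start with objective gap at most $\Delta$, a multiplier of norm at most $\Delta/\eps$ costs $\mathcal O(1/\eps^2)$ gradient evaluations in any dimension. We prove that, for $4\eps\le\Delta\le1$ and an absolute Lipschitz constant, lowering this budget to $\Delta/\eps-4$ raises the worst-case randomized complexity to $\Theta(1/\eps^d)$, where $d\ge2$ is the fixed dimension of the feasible set. This holds with one constraint, even if the problem has only one stationary point and its multiplier is zero. No prescribed budget $o(1/\eps)$ can be met on all problems at a prescribed cost $o(1/\eps^d)$, even with instance-dependent constants. For every fixed compact convex domain whose feasible set is not a point, and every large enough Lipschitz constant, the critical constant budget is exactly the gradient bound times the error-bound constant. Finally, for box-constrained quadratic programs with $n$ variables, one equality constraint, $\Delta=1$, and $\eps=n^{-k}$ for an integer $k\ge2$, meeting the budget $1/\eps-5n$ is NP-hard.
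\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n}\ F(x):=f(x)+h(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
in which $f$ is smooth and possibly nonconvex, $h$ is proper, closed and convex with compact domain, and $A\in\R^{m\times n}$.

A first-order method for \eqref{eq:op} stops with a point $x$ and a multiplier $\lambda$ that satisfy the Karush--Kuhn--Tucker (KKT) conditions up to a tolerance $\eps$. The size of $\lambda$ matters. Since $x$ is only $\eps$-feasible, $\eps\|\lambda\|$ is the first-order estimate of how much objective value may have been gained by violating the constraints. Most analyses of Lagrangian methods control $\lambda$ through a constraint qualification.

Kim \cite{kim} proposed to bound the multipliers by design, using a fixed penalty and summable dual steps. That paper claims bounded multipliers together with $\mathcal O(1/\eps^2)$ complexity, assuming only smoothness, a compact domain, and the existence of a KKT point. We ask how much of this combination \emph{any} method can achieve under the same assumptions. To do so, we treat the bound $\|\lambda\|\le R$ as a budget and study complexity as a function of $R$.

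The answer is a sharp threshold. Above it, local descent works. Below it, searching the entire feasible set is optimal in the worst case. In particular, the two guarantees claimed in \cite{kim} are incompatible for every method once $n\ge5$ (Remark~\ref{rem:kim}).

\subsection{Related Work}
Zhang and Luo \cite{zhangluo} obtained $\mathcal O(1/\eps^2)$ complexity for \eqref{eq:op} over polyhedral sets, with constants that depend on a Hoffman bound \cite{hoffman}. Kong, Melo and Monteiro \cite{kmm} obtained $\mathcal O(1/\eps^3)$ with no constraint qualification. Their penalty can be of order $1/\eps^2$, which allows multipliers of order $1/\eps$. Cartis, Gould and Toint \cite{cgt} analyzed the evaluation complexity of exact penalty methods. It is classical that error bounds yield exact penalties and bounded multipliers \cite{clarke,bbl}. Andreani, Mart\'inez and Svaiter \cite{ams} showed that local minimizers admit approximate multipliers whose products with the constraint residuals vanish. Our upper bounds use these standard ideas, and we include them to locate the threshold.

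Existing lower bounds do not restrict the multiplier. Carmon et al.\ \cite{carmon} proved $\Omega(1/\eps^2)$ without constraints. Liu, Lin and Xu \cite{llx} added a condition-number factor for affine constraints, and Hamaguchi, Marumo and Takeda \cite{hmt} proved $\Omega(1/\eps^2)$ separately for gradient and proximal calls. For nonconvex-concave minimax problems, bounds of order $1/\eps^{5/2}$ for game stationarity appear in \cite{pzl,zxs}. None of these exponents grows with the dimension.

Closest in spirit are results on solutions that are merely promised to exist. Nemirovski and Yudin \cite{ny} used hidden bumps to show that global optimization requires exhaustive search, and Sikorski \cite{sikorski} reached the same conclusion for Lipschitz equations that have a zero. Ahmadi and Hall \cite{ah} proved hardness of approximating critical points of unconstrained polynomials. Fearnley et al.\ \cite{fghs} proved CLS-completeness of computing KKT points of quadratic programs. In our instances $\eps$-KKT pairs are easy to find, and only the budget causes the difficulty. Our proofs borrow the hidden bump from \cite{ny}, the hidden path from \cite{hpv,vavasis}, the argument that one query reveals one link from \cite{carmon}, and a complementarity term from \cite{fghs}. We know of no earlier complexity threshold for the norm of the multiplier.

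\subsection{Contributions}
Let $d$ be the dimension of the feasible set, and let $\Delta$ bound the objective gap of a feasible starting point. The oracle lower bounds below hold for randomized methods that know $h$, $A$ and $b$ completely.
\begin{itemize}
\item We locate the worst-case threshold up to an additive constant. The budget $\Delta/\eps$ costs $\mathcal O(1/\eps^2)$ evaluations. For $d\ge2$, $4\eps\le\Delta\le1$ and Lipschitz constant $51$, the budget $\Delta/\eps-4$ costs at least $\eps^{-d}/4-1$ on a domain depending on $\eps$ and $\Delta$ (Theorem~\ref{thm:sharp}). Grid search attains the exponent $d$. The hard problems are semialgebraic and have a unique stationary point, at which the multiplier is zero.

\item We show that instance-dependent constants do not help. Fix $d\ge2$, a budget $o(1/\eps)$, and a cost $o(1/\eps^d)$. Every method fails to meet both, along a sequence of tolerances, on one fixed problem with a unique stationary point and zero multiplier (Theorem~\ref{thm:single}).

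\item We find the threshold for each fixed geometry. Let $h$ be the indicator of any compact convex set whose feasible part has diameter $D>0$. Let gradients be bounded by $G$, with Lipschitz constant $L\ge50G/D$. If $H\in[0,\infty]$ is the error-bound constant, a constant budget $R$ costs $\mathcal O(1/\eps^2)$ for $R\ge GH$ and $\Theta(1/\eps^d)$ for $R<GH$, given that a KKT point with zero multiplier exists (Corollary~\ref{cor:geometry}).

\item We show that the threshold persists for explicitly given problems. On the class of quadratic programs tested in \cite{kim}, with $\Delta=1$ and $\eps=n^{-k}$ for an integer $k\ge2$, meeting the budget $1/\eps-5n$ is NP-hard (Theorem~\ref{thm:np}).
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} gives the upper bounds, and Section~\ref{sec:lower} proves the oracle lower bounds. Section~\ref{sec:qp} treats quadratic programs.

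\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, $\sigma_{\max}>0$ is the largest singular value of $A$, and $\mathcal I_X$ is the indicator function of a set $X$. We write $B(p,r)$ for a closed ball, and we set
\[
X:=\operatorname{dom}h,\qquad X_u:=\{x\in X:\|Ax-b\|\le u\}.
\]
Thus $X_0$ is the feasible set. Its dimension is $d$ and its diameter is $D$. The diameter of $X$ is $D_X$.

\begin{definition}[KKT pair with a budget]
A pair $(x,\lambda)\in X\times\R^m$ is an \emph{$\eps$-KKT pair} if
\[
\dist\big(0,\nabla f(x)+\partial h(x)+A^\top\lambda\big)\le\eps,\qquad\|Ax-b\|\le\eps.
\]
It is an \emph{$(\eps,R)$-KKT pair} if also $\|\lambda\|\le R$. For $\eps=0$, we call $x$ a KKT point with multiplier $\lambda$.
\end{definition}
If $h=\mathcal I_X$, every $\eps$-KKT pair satisfies
\begin{equation}\label{eq:test}
\ip{\nabla f(x)+A^\top\lambda}{x'-x}\ge-\eps\|x'-x\|\qquad\text{for all }x'\in X.
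\end{equation}

\begin{definition}[Benign problem]
Let $h=\mathcal I_X$. A point $x\in X_0$ is \emph{stationary} if $\ip{\nabla f(x)}{x'-x}\ge0$ for all $x'\in X_0$. The problem is \emph{benign} if it has exactly one stationary point $x^*$, and $\nabla f(x^*)=0$.
\end{definition}
In a benign problem, $x^*$ is the only local minimizer and the only KKT point, and $\lambda=0$ is a multiplier for it.

\begin{definition}[Method]
A \emph{method} receives $h$, $A$, $b$ and all numerical parameters. It may randomize and compute at no cost. It learns about $f$ only through adaptive \emph{evaluations} at points of $\R^n$, and it returns one pair $(x,\lambda)$.
\end{definition}
In the upper bounds, an evaluation returns the gradient. In the lower bounds, it may return any local information, meaning that functions which agree near the query point give the same answer.

We work under the three assumptions of \cite{kim}, and all our hard problems satisfy them.
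\begin{assumption}\label{as:kkt}
Problem \eqref{eq:op} has a KKT point.
\end{assumption}
\begin{assumption}\label{as:smooth}
The function $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on $X$.
\end{assumption}
\begin{assumption}\label{as:compact}
The set $X$ is compact.
\end{assumption}

The geometry of the constraints is measured by
\[
E(u):=\max_{x\in X_u}\dist(x,X_0),\qquad H:=\sup_{u>0}E(u)/u\in[0,\infty].
\]
Thus $H$ is the best constant in the error bound $\dist(x,X_0)\le H\|Ax-b\|$ on $X$. For polyhedra it is a Hoffman constant. By compactness, $E(u)\to0$ as $u\downarrow0$. Moving a point toward its projection on $X_0$ scales its distance and its residual by the same factor. Hence $E(u)/u$ is nonincreasing in $u$, and it tends to $H$ as $u\downarrow0$.

\section{A Lagrangian Method with a Multiplier Budget}\label{sec:method}
This section records what can be achieved by confining the multiplier to a ball.

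\subsection{The Budgeted Step}
Maximizing the Lagrangian over $\|\lambda\|\le R$ gives $P_R(x):=F(x)+R\|Ax-b\|$. For $y\in X$, let
\[
S_R(y):=\operatorname*{argmin}_x\Big\{\ip{\nabla f(y)}{x-y}+\frac L2\|x-y\|^2+h(x)+R\|Ax-b\|\Big\}.
\]
Computing $S_R(y)$ takes one gradient and one strongly convex subproblem in the known data.

\begin{lemma}\label{lem:step}
Let $x=S_R(y)$. Then $P_R(x)\le P_R(y)-\frac L2\|x-y\|^2$. Moreover, there is $\lambda$ with $\|\lambda\|\le R$, $\ip{\lambda}{Ax-b}=R\|Ax-b\|$, and
\[
\dist\big(0,\nabla f(x)+\partial h(x)+A^\top\lambda\big)\le2L\|x-y\|.
\]
\end{lemma}
\begin{proof}
The subproblem's objective is $L$-strongly convex. By the descent lemma it majorizes $P_R-f(y)$, with equality at $y$. This proves the first claim. Its optimality condition reads $0\in\nabla f(y)+L(x-y)+\partial h(x)+A^\top\lambda$, where $\lambda$ is a subgradient of $R\|\cdot\|$ at $Ax-b$. Assumption~\ref{as:smooth} gives the rest.
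\end{proof}

\subsection{Algorithm}
\begin{algo}[Descent with budget $R$ and tolerance $\eta$]\label{alg}
Start from $x_0\in X_0$ and iterate $x_{k+1}=S_R(x_k)$. As soon as $2L\|x_{k+1}-x_k\|\le\eta$, return $x_{k+1}$ and the multiplier of its subproblem.
\end{algo}

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{as:kkt}--\ref{as:compact} hold, and let $x_0\in X_0$ satisfy $F(x_0)-\min_XF\le\Delta$ with $\Delta>0$.
\begin{enumerate}[label=(\alph*)]
\item An $(\eps,\Delta/\eps)$-KKT pair can be found with $1+8L\Delta/\eps^2$ gradient evaluations.
\item If $h=\mathcal I_X$ and $\|\nabla f\|\le G$ on $X$, an $(\eps,GE(\eps)/\eps)$-KKT pair can be found with $1+72L\Delta/\eps^2$ gradient evaluations.
\item If some KKT point has a multiplier of norm at most $R$, an $(\eps,R)$-KKT pair can be found with $(1+4D\max\{3L,\sigma_{\max}\}/\eps)^d$ gradient evaluations.
\end{enumerate}
\end{proposition}
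\begin{proof}
By Lemma~\ref{lem:step}, Algorithm~\ref{alg} stops within $1+8L\Delta/\eta^2$ steps. Its output has stationarity residual at most $\eta$ and satisfies $R\|Ax-b\|\le F(x_0)-F(x)\le\Delta$.

(a) Take $R=\Delta/\eps$ and $\eta=\eps$.

(b) Put $\kappa=E(\eps)/\eps$, $R=(G+2\eps/3)\kappa$ and $\eta=\eps/3$. Suppose the output has $u:=\|Ax-b\|>\eps$. Then $0<\dist(x,X_0)\le\kappa u$. Testing stationarity against the projection of $x$ on $X_0$ gives
\[
Ru\le(G+\eps/3)\dist(x,X_0)\le(G+\eps/3)\kappa u<Ru,
\]
a contradiction. So $u\le\eps$. Now multiply $\lambda$ and the accompanying normal vector by $G/(G+2\eps/3)$. The multiplier then has norm at most $G\kappa$, and the residual is at most $\eps/3+2\eps/3$.

(c) Such a KKT point $x^*$ is a fixed point of $S_R$. This map is $2$-Lipschitz on $X$, because proximal maps are nonexpansive. Put $r=\eps/\max\{6L,2\sigma_{\max}\}$, and evaluate $S_R$ on an $r$-net of $X_0$ with at most $(1+2D/r)^d$ points. A net point $y$ within $r$ of $x^*$ satisfies $2L\|S_R(y)-y\|\le6Lr\le\eps$ and $\|AS_R(y)-b\|\le2\sigma_{\max}r\le\eps$. Return any step that passes these two tests.
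\end{proof}

\begin{remark}[A single-loop version]\label{rem:single}
The budget $\Delta/\eps$ can also be met using only gradients, products with $A$ and $A^\top$, and proximal steps of $h$. Put $R'=\Delta/\eps+\eps/(2\sigma_{\max})$, $\rho=\sigma_{\max}R'^2/\eps^2$, and
\[
Q(s):=\max_{\|\lambda\|\le R'}\Big\{\ip\lambda s-\frac{\|\lambda\|^2}{2\rho}\Big\}\ge\max\Big\{0,\ R'\|s\|-\frac{\eps^2}{2\sigma_{\max}}\Big\}.
\]
Here $\nabla Q(s)$ is the projection of $\rho s$ on $B(0,R')$. Run the proximal gradient method on $F(x)+Q(Ax-b)$ from $x_0$, with step $1/L'$, where $L'=L+\rho\sigma_{\max}^2$. As above, it reaches residual $\eps/2$ within $1+32L'\Delta/\eps^2=\mathcal O(1/\eps^6)$ iterations. It keeps $Q(Ax-b)\le\Delta$, so $\|Ax-b\|\le\eps$. Projecting $\lambda=\nabla Q(Ax-b)$ on $B(0,\Delta/\eps)$ adds at most $\eps/2$ to the residual.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}
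We now prove lower bounds for budgets below those of Proposition~\ref{prop:upper}(a) and (b).

\subsection{Key Properties of the Hard Instances}
We need three tools. The first switches off a linear function inside a small ball. Let $\chi(u)$ equal $0$, $8(u-\frac12)^2$, $1-8(1-u)^2$ and $1$ on $[0,\frac12]$, $[\frac12,\frac34]$, $[\frac34,1]$ and $[1,\infty)$, respectively. Then $0\le\chi'\le4$, and $\chi'$ is $16$-Lipschitz.

\begin{lemma}[Cutoff]\label{lem:cutoff}
Let $\omega(z)=\ip v{z-p}\,\chi(\|z-p\|/r)$. Then $\nabla\omega$ is $(24\|v\|/r)$-Lipschitz, and both $\|\nabla\omega\|$ and $\|\nabla\omega-v\|$ are at most $5\|v\|$.
\end{lemma}
\begin{proof}
The radial factor has gradient norm at most $4/r$ and, almost everywhere, Hessian norm at most $16/r^2$. Both vanish outside $B(p,r)$, and $|\ip v{z-p}|\le r\|v\|$ inside this ball. Apply the product rule.
\end{proof}

The second tool is a domain on which a slope of only $2\eps$ forces a large multiplier. Let $\varphi:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and right derivative $\varphi'_+$. Consider $h=\mathcal I_X$ with
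\begin{equation}\label{eq:domain}
X=\{(s,t,y)\in[0,1]\times[0,1]\times\R^d:\ t^2\le\varphi(s),\ \|y\|\le2\}
\quad\text{and the constraint }s=0.
\end{equation}
This set is compact and convex, $\sigma_{\max}=1$, and $X_0=\{0\}\times\{0\}\times B(0,2)$.

\begin{lemma}[Forced multiplier]\label{lem:forced}
Let $0<\eps<1$ and $0<\psi\le\varphi'_+(\eps)$, and let $f$ be independent of $s$. If $((s,t,y),\lambda)$ is an $\eps$-KKT pair for \eqref{eq:domain} at which $\partial_tf\le-2t-2\eps$, then $\lambda>\psi-\eps$.
\end{lemma}
\begin{proof}
We have $s\le\eps$, so $\varphi'_+(s)\ge\psi$. Fix $\alpha>2t/\psi$. For all small $\tau>0$,
\[
\varphi(s+\alpha\tau)\ge\varphi(s)+2t\tau+\tau^2\ge(t+\tau)^2,
\]
and hence $(s+\alpha\tau,t+\tau,y)\in X$. Then \eqref{eq:test} gives $-2t-2\eps+\lambda\alpha\ge-\eps(1+\alpha)$. Letting $\alpha\downarrow2t/\psi$ yields $(2t/\psi)(\lambda+\eps-\psi)\ge\eps>0$.
\end{proof}

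The third tool moves the minimizer of $\|y\|^2$ to a hidden place without creating other critical points. A \emph{query} to a map $\Phi$ returns any local information about $\Phi$ at the query point.

\begin{lemma}[Hiding a point]\label{lem:hide}
Let $d\ge2$, let $K\ge0$ be an integer, and let $0<\eps\le\varrho\le1$. There are constants $\tau\in(0,\eps/2]$ and $C\ge1$, a random point $p\in B(0,\varrho)$, and a random semialgebraic $C^1$ diffeomorphism $\Phi$ of $\R^d$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Phi(y)=y$ outside $B(0,3\varrho/2)$, and $\Phi(y)=y-p$ on $B(p,\tau/2)$. The Jacobian of $\Phi$ is $C$-Lipschitz and has norm at most $C$.
\item Suppose a randomized procedure chooses $y^1,\dots,y^{K+1}$ adaptively, querying $\Phi$ at each of the first $K$ points. Then some $y^i$ lies in $B(p,\eps)$ with probability at most $2(K+1)(\eps/\varrho)^d$.
\end{enumerate}
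\end{lemma}
\begin{proof}
Put $J=K+1$ and $p^0=0$. Draw $p^1,\dots,p^J$ independently and uniformly from $B(0,\varrho)$, and set $p=p^J$.

For two independent uniform points $p',p''$ of this ball, let
\[
\pi(\tau):=\sup_y\Pr\big[\dist(y,[p',p''])\le\tau\big].
\]
If this event occurs, then either $\|p'-y\|\le\sqrt\tau$, or $p''$ is within $2\varrho\sqrt\tau$ of the line through $p'$ and $y$. Since $d\ge2$, it follows that $\pi(\tau)\to0$ as $\tau\downarrow0$. Fix $\tau\le\eps/2$ with $J\pi(\tau)\le(\eps/\varrho)^d$.

(a) Let $T_j$ be the closed $\tau$-neighborhood of $[p^{j-1},p^j]$, and let $M=\lceil16/\tau\rceil$. Consider the map
\[
y\ \longmapsto\ y+\Big(1-\chi\big(\dist(y,[p^{j-1},p^j])/\tau\big)\Big)\frac{p^{j-1}-p^j}{M}.
\]
The distance to a segment has a Lipschitz gradient away from the segment. So this semialgebraic map has a bounded Lipschitz Jacobian, with bounds depending only on $\tau$. It differs from the identity by a $\frac12$-Lipschitz map and is therefore a diffeomorphism.

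Let $\Gamma_j$ be its $M$-th iterate. Then $\Gamma_j$ is the identity outside $T_j$, and it translates $B(p^j,\tau/2)$ onto $B(p^{j-1},\tau/2)$. Hence $\Phi:=\Gamma_1\circ\dots\circ\Gamma_J$ satisfies (a), with $C$ depending only on $\tau$ and $J$.

(b) Fix the random seed of the procedure. Consider a fictitious run in which query $i$ is answered from $\Gamma_1\circ\dots\circ\Gamma_i$. In this run, $y^i$ depends only on $p^1,\dots,p^{i-1}$. It is therefore independent of $p$, and of $T_j$ for every $j>i$.

By a union bound, except with probability
\[
J(\eps/\varrho)^d+J^2\pi(\tau)\le2J(\eps/\varrho)^d,
\]
each $y^i$ avoids $B(p,\eps)$ and all $T_j$ with $j>i$. In that event, $\Phi$ agrees with $\Gamma_1\circ\dots\circ\Gamma_i$ near $y^i$ for every $i$. The true run then coincides with the fictitious one.
\end{proof}

\subsection{Main Results}
We prove three results: (i) the worst-case threshold is $\Delta/\eps$ up to an additive constant (Theorem~\ref{thm:sharp}); (ii) hardness occurs on a single problem at infinitely many tolerances (Theorem~\ref{thm:single}); and (iii) on a fixed domain, the threshold is governed by the error bound (Theorem~\ref{thm:geometry}).

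\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $d\ge2$ and $0<4\eps\le\Delta\le1$. There is a semialgebraic domain of the form \eqref{eq:domain} with the following property. Let $\mathcal F$ consist of the semialgebraic functions $f$ that have a $51$-Lipschitz gradient, satisfy $f(0)-\min_Xf\le\Delta$, and make the problem benign. If a method returns an $(\eps,\Delta/\eps-4)$-KKT pair within $K$ evaluations with probability at least $1/2$ for every $f\in\mathcal F$, then
\[
K+1\ge\frac1{4\eps^d}.
\]
\end{theorem}
On the same class, Proposition~\ref{prop:upper} meets the budget $\Delta/\eps$ with $1+408\Delta/\eps^2$ evaluations. For fixed $d$, it meets every budget $R\ge0$ with $\mathcal O(1/\eps^d)$ evaluations. So the complexity is $\Theta(1/\eps^d)$ throughout the range $0\le R\le\Delta/\eps-4$.

\begin{proof}
Put $\psi=\Delta/\eps-7/2$ and $\varphi(s)=\min\{\psi s,\Delta-3\eps\}$. Since $\psi\eps<\Delta-3\eps$, we have $\varphi'_+(\eps)=\psi>0$. Take $(p,\Phi)$ from Lemma~\ref{lem:hide} with $\varrho=1$. Choose a nonrandom $\kappa>0$ so small that $g(y):=\kappa\|\Phi(y)\|^2$ has a $1$-Lipschitz gradient and $g(0)\le\eps$ for every realization. Lemma~\ref{lem:hide}(a) makes this possible. Define
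\[
f(s,t,y)=-t^2-2\eps t\,\chi\big(\|(t,y-p)\|/\eps\big)+g(y).
\]

We first check that $f\in\mathcal F$. It is semialgebraic, and by Lemma~\ref{lem:cutoff} its gradient has Lipschitz constant $2+48+1$. We have $f(0)\le\eps$ and $f\ge-(\Delta-3\eps)-2\eps$ on $X$, which gives the gap bound.

On $X_0$ we have $f=g$. Since $\Phi$ is a diffeomorphism, $\nabla g$ vanishes only at $p$. On the sphere $\|y\|=2$, the gradient $2\kappa y$ points outward, so no point there is stationary. Thus $(0,0,p)$ is the only stationary point, and $\nabla f$ vanishes at it.

Now run the method on $\tilde f=-t^2-2\eps t+g(y)$. Each evaluation of $\tilde f$ needs just one query to $\Phi$. By Lemma~\ref{lem:hide}(b), except with probability $2(K+1)\eps^d$, all evaluation points and the output satisfy $\|y-p\|>\eps$. On this open set $f=\tilde f$, so the run on $f$ is the same. At its output, Lemma~\ref{lem:forced} shows that an $\eps$-KKT pair requires $\lambda>\psi-\eps>\Delta/\eps-4$.

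Averaging over $f$, we conclude that $1/2\le2(K+1)\eps^d$.
\end{proof}

The problems of Theorem~\ref{thm:sharp} change with $\eps$. On a fixed problem with $h=\mathcal I_X$, Proposition~\ref{prop:upper}(b) gives multipliers of norm $o(1/\eps)$ at cost $\mathcal O(1/\eps^2)$. We next show that this little-$o$ statement cannot be replaced by any rate.

\begin{theorem}[A single hard problem]\label{thm:single}
Let $d\ge2$, and let $R(\eps)=o(1/\eps)$ and $N(\eps)=o(1/\eps^d)$ be nonnegative functions. There are a domain of the form \eqref{eq:domain} and tolerances $\eps_j\downarrow0$ with the following property. For every method there is one function $f$, which has a $51$-Lipschitz gradient and makes the problem benign, such that
\[
\Pr\big[\text{the method returns an $(\eps_j,R(\eps_j))$-KKT pair within $N(\eps_j)$ evaluations}\big]\to0.
\]
\end{theorem}
\begin{proof}
We nest infinitely many copies of the preceding construction.

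\emph{Scales.} Put $\varrho_1=1$. Given $\varrho_j$, choose $\eps_j\le\varrho_j$ so small that
\begin{equation}\label{eq:scales}
2\eps_j\big(R(\eps_j)+1\big)\le2^{-j},\qquad2\big(N(\eps_j)+1\big)(\eps_j/\varrho_j)^d\le2^{-j}.
\end{equation}
Apply Lemma~\ref{lem:hide} with $\lfloor N(\eps_j)\rfloor$, $\eps_j$ and $\varrho_j$. This gives constants $\tau_j,C_j$ and a random pair $(p_j,\Phi_j)$, drawn independently for each $j$. Set $\varrho_{j+1}=\tau_j/4\le\eps_j/8$. The function
\[
\varphi(s)=\sum_{j\ge1}\big(R(\eps_j)+1\big)\min\{s,2\eps_j\}
\]
is admissible in \eqref{eq:domain}, and $\varphi'_+(\eps_j)\ge R(\eps_j)+1$.

Let $q_0=0$, $q_j=p_1+\dots+p_j$, and $B_j=B(q_j,2\varrho_{j+1})$. For $j\ge1$, the ball $B_j$ lies in the interior of $B_{j-1}$, and
\begin{equation}\label{eq:nest}
B(q_{j+1},\eps_{j+1})\subset B_j\subset B(q_j,\eps_j/4).
\end{equation}
These balls shrink to a point $q_\infty$.

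\emph{The objective on the feasible set.} For $y\ne q_\infty$, put $\Phi(y)=\Phi_j(y-q_{j-1})$, where $j\ge1$ is the first index with $y\notin B_j$. Formula $j$ equals $y-q_j$ on $B_j$, and formula $j+1$ equals $y-q_j$ near the boundary of $B_j$. Hence $\Phi$ is given by a single formula near every $y\ne q_\infty$, and its Jacobian there is invertible. Formula $j$ maps $B_{j-1}$ onto $B(0,2\varrho_j)$ and $B_j$ onto $B(0,2\varrho_{j+1})$. Therefore
\[
2\varrho_{j+1}<\|\Phi\|\le2\varrho_j\qquad\text{on }B_{j-1}\setminus B_j.
\]

Choose a nonincreasing sequence with $0<\kappa_j\le\varrho_j/(40C_j^2)$. Define $\zeta$ by $\zeta(0)=\zeta'(0)=0$, $\zeta''=\kappa_j$ on $(4\varrho_{j+1}^2,4\varrho_j^2]$, and $\zeta''=0$ beyond $4$. Put $g=\zeta(\|\Phi\|^2)$ and $g(q_\infty)=0$.

On $B_{j-1}\setminus B_j$ we have $0<\zeta'(\|\Phi\|^2)\le4\kappa_j$. There, the gradient and Hessian of $\|\Phi\|^2$ have norms at most $4C_j$ and $6C_j^2$, almost everywhere. So $\|\nabla g\|\le\varrho_j$ and $\|\nabla^2g\|\le40\kappa_jC_j^2\le1$. Outside $B_0$ we have $\|\nabla^2g\|\le8\kappa_1\le1$.

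Consequently $g$ has a $1$-Lipschitz gradient on $\R^d$. This gradient vanishes only at $q_\infty$, and it points outward on $\|y\|=2$.

\emph{The full objective.} Define
\[
\omega_j=2(\eps_j-\eps_{j+1})\,t\,\chi\big(\|(t,y-q_j)\|/\eps_j\big),\qquad f=-t^2-\sum_{j\ge1}\omega_j+g(y).
\]
By Lemma~\ref{lem:cutoff}, the series of gradients converges uniformly. By \eqref{eq:nest}, the Hessians of the $\omega_j$ are supported on disjoint annuli, and each has norm at most $48$. So $\nabla f$ is $51$-Lipschitz. Every $\omega_j$ vanishes near $(0,0,q_\infty)$, and $f=g$ on $X_0$. Thus the problem is benign.

\emph{Failure at tolerance $\eps_j$.} Where $\|y-q_j\|>\eps_j$, relation \eqref{eq:nest} gives $\sum_{i\ge j}\omega_i=2\eps_jt$. Since $\partial_t\omega_i\ge0$ for all $i$, we have $\partial_tf\le-2t-2\eps_j$ there. By Lemma~\ref{lem:forced}, this region contains no $(\eps_j,R(\eps_j))$-KKT pair.

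Condition on the pairs $(p_i,\Phi_i)$ with $i<j$. Form $\tilde f$ from $f$ by replacing $\sum_{i\ge j}\omega_i$ with $2\eps_jt$, and by using formula $j$ for $\Phi$ on all of $B_{j-1}$. Then $\tilde f=f$ where $\|y-q_j\|>\eps_j$, and an evaluation of $\tilde f$ needs one query to $\Phi_j$. As in Theorem~\ref{thm:sharp}, Lemma~\ref{lem:hide}(b) and \eqref{eq:scales} bound the average success probability by $2^{-j}$.

The sum of the success probabilities over $j$ therefore has expectation at most $1$. It is finite for some realization $f$, which proves the theorem.
\end{proof}

\begin{remark}[The guarantees claimed in \cite{kim}]\label{rem:kim}
Take $d\ge3$, $R(\eps)=\eps^{-1/2}$ and $N(\eps)=\eps^{-5/2}$. An iterative scheme can be stopped at its first $(\eps,R(\eps))$-KKT pair, at the price of one extra evaluation per iterate. So no scheme has both bounded multipliers and $\mathcal O(1/\eps^2)$ complexity on every benign problem in dimension $n=d+2\ge5$, even with constants that depend on the problem.

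The multiplier bound \cite[Lemma~1]{kim} is correct, and hence the complexity claim \cite[Theorem~3]{kim} fails as stated. Its proof relies on the inequality $\|z_{k+1}\|\le\alpha\|z_{k+1}-z_k\|$ from \cite[Section~3.3]{kim}, where $z_k$ is proportional to $Ax_k-b$. This inequality is false whenever $z_k$ has a nonzero limit.
\end{remark}

So far we have chosen the domain. We now let it be arbitrary. Denote by $\mathcal F(G,L)$ the class of functions with an $L$-Lipschitz gradient that satisfy $\|\nabla f\|\le G$ on $X$ and $\nabla f(x^*)=0$ for some $x^*\in X_0$. These problems have a KKT point with zero multiplier, but they need not be benign.

\begin{theorem}[Every domain]\label{thm:geometry}
Let $h=\mathcal I_X$ for a compact convex set $X$ with $D>0$. Let $G>0$ and $L\ge50G/D$. There is $c>0$, depending only on $X,A,b,G,L$, with the following property. Suppose that $\eps>0$ and $R\ge0$ satisfy
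\begin{equation}\label{eq:below}
R(u+\eps)+\eps D_X<G\big(E(u)-E(\eps)\big)\qquad\text{for some $u>0$ with }E(u)\le D.
\end{equation}
If a method returns an $(\eps,R)$-KKT pair within $K$ evaluations with probability at least $1/2$ for every $f\in\mathcal F(G,L)$, then $K+1\ge c\,((1+R)\eps)^{-d}$.
\end{theorem}
\begin{proof}
Put $\gamma=100(D_X+2R)\eps/D$ and $r=48\gamma/L$. We may assume $6\gamma\le G$ and $r\le D/100$. Otherwise $(1+R)\eps$ is bounded below, and the claim is trivial for small $c$.

\emph{An objective with no admissible pair.} Choose $x_1\in X_u$ with $\dist(x_1,X_0)=E(u)$. Let $\bar x$ be its projection on $X_\eps$, and put $\ell=\|x_1-\bar x\|$. Then
\[
0<E(u)-E(\eps)\le\ell\le D.
\]
Set $e=(x_1-\bar x)/\ell$ and $a=\bar x+De$. Let $q$ be the piecewise linear function with values $0,G,G,\gamma$ at $0,D,1.02D,1.06D$, and constant afterwards. Define
\[
f_0(x)=\int_0^{\|x-a\|}q(\xi)\,d\xi.
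\]
Then $\|\nabla f_0\|\le G$, and $\nabla f_0$ has Lipschitz constant $25G/D\le L/2$.

Suppose $(x,\lambda)$ is an $(\eps,R)$-KKT pair for $f_0$. Put $w=\bar x-x$ and $\alpha=\ip ew$. Since $x\in X_\eps$, the projection property gives $\alpha\ge0$. Hence
\begin{equation}\label{eq:dist}
\|a-x\|^2=D^2+2D\alpha+\|w\|^2\ge D^2+\|w\|^2.
\end{equation}

First let $\|a-x\|\le1.02D$, so that $\nabla f_0(x)=G(x-a)/\|a-x\|$. Using $\ell\le D$,
\[
\ell\|a-x\|\le\ell\Big(D+\alpha+\frac{\|w\|^2}{2D}\Big)\le\ell D+(\ell+D)\alpha+\|w\|^2=\ip{a-x}{x_1-x}.
\]
Thus $\ip{\nabla f_0(x)}{x_1-x}\le-G\ell$. Taking $x'=x_1$ in \eqref{eq:test} gives $G\ell\le R(u+\eps)+\eps D_X$, contrary to \eqref{eq:below}.

Next let $\|a-x\|>1.02D$. Then
\[
\frac{\ip{a-x}{w}}{\|a-x\|}=\frac{\|w\|^2+D\alpha}{\|a-x\|}\ge\frac{\|a-x\|^2-D^2}{2\|a-x\|}>\frac D{100}.
\]
Since $q\ge\gamma$ here, we get $\ip{\nabla f_0(x)}w<-(D_X+2R)\eps$. Also $\ip{A^\top\lambda}w\le2R\eps$. This contradicts \eqref{eq:test} with $x'=\bar x$. So $f_0$ has no $(\eps,R)$-KKT pair.

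\emph{Planting a KKT point.} Some $x_2\in X_0$ satisfies $\|x_2-\bar x\|\ge D/2$. Inequality \eqref{eq:dist} holds on all of $X_\eps$, so $\|x_2-a\|>1.11D$. Draw $p$ uniformly from the $d$-dimensional set
\[
Y=x_2+(X_0-x_2)/25\subset X_0.
\]
Every point of $B(p,r)$ is farther than $1.06D$ from $a$, so $\|\nabla f_0\|=\gamma$ on this ball. With $v=\nabla f_0(p)$, define
\[
f_p(x)=f_0(x)-\ip v{x-p}\big(1-\chi(\|x-p\|/r)\big).
\]
Then $\nabla f_p(p)=0$, and $f_p=f_0$ outside $B(p,r)$. By Lemma~\ref{lem:cutoff}, $\nabla f_p$ has Lipschitz constant $L/2+24\gamma/r=L$, and its norm is at most $6\gamma\le G$ on $B(p,r)$. Thus $f_p\in\mathcal F(G,L)$.

The run on $f_0$ is independent of $p$. The method can succeed on $f_p$ only if that run puts an evaluation point or its output in $B(p,r)$. If $V_d$ is the volume of the $d$-dimensional unit ball, we obtain
\[
\frac12\le\frac{(K+1)\,V_d\,(25r)^d}{\operatorname{vol}_d(X_0)}.
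\]
The claim follows, because $r$ is at most a constant times $(1+R)\eps$.
\end{proof}

\begin{corollary}\label{cor:geometry}
In the setting of Theorem~\ref{thm:geometry}, consider the number of evaluations needed to find an $(\eps,R)$-KKT pair on $\mathcal F(G,L)$ with probability at least $1/2$, as $\eps\downarrow0$.
\begin{enumerate}[label=(\alph*)]
\item For a fixed budget $R\ge0$, it is $\mathcal O(1/\eps^2)$ if $R\ge GH$, and $\Theta(1/\eps^d)$ if $R<GH$.
\item Suppose $E(u)=\Theta(u^\theta)$ as $u\downarrow0$, with $0<\theta<1$. There are $c_1,c_2>0$ such that it is $\mathcal O(1/\eps^2)$ if $R\ge c_2\eps^{\theta-1}$, and $\Omega(1/\eps^{\theta d})$ if $R\le c_1\eps^{\theta-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}(b) and (c), with $\Delta=GD_X$. If $R<GH$, fix a small $u$ with $E(u)\le D$ and $Ru<GE(u)$. Then \eqref{eq:below} holds for all small $\eps$.

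In (b), take $u=k\eps$ with $k$ a large constant. Then $E(u)-E(\eps)\ge\eps^\theta$ for small $\eps$, so \eqref{eq:below} holds with $c_1=G/(2k+2)$. Finally, $(1+R)\eps=\mathcal O(\eps^\theta)$.
\end{proof}

For $d\ge3$, part (a) says that some constant budget is compatible with $\mathcal O(1/\eps^2)$ complexity on $\mathcal F(G,L)$ if and only if a linear error bound holds.

\section{Quadratic Test Problems}\label{sec:qp}
The experiments of \cite{kim} use linearly constrained quadratic programs (LCQPs), in which $f$ is quadratic and $X$ is a box. Such problems are given explicitly, so oracle bounds do not apply to them. The threshold nevertheless remains at $\Delta/\eps$, to first order.

\begin{theorem}\label{thm:np}
Fix an integer $k\ge2$ and let $\eps=n^{-k}$. Consider rational LCQPs with $n\ge5$ variables, one equality constraint, and a given feasible point $x_0$ with $f(x_0)-\min_Xf=1$. Suppose also that some global minimizer is a KKT point with multiplier zero. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an $(\eps,1/\eps-5n)$-KKT pair on all such problems.
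\end{theorem}
\begin{proof}
Take a 3-CNF formula with $M$ clauses, each on three distinct variables. Introduce $u_l\in[0,1]$ for every literal $l$, a variable $z_C\in[0,3]$ for every clause $C$, and $w,t,s\in[0,1]$. Then $n\ge M+9$. Put $v_C=w+\sum_{l\in C}u_l-1-z_C$, and consider
\[
\min\ \sum_{\{l,\neg l\}}u_lu_{\neg l}+\frac12\sum_Cv_C^2-tw\qquad\text{s.t.}\qquad s+\eps(1+\eps)t=0.
\]
Let $x_0$ have $w=1$ and all other coordinates zero. It is feasible with $f(x_0)=0$, and $\min_Xf=-1$. Feasible points have $t=0$, so $f\ge0$ on $X_0$.

Suppose the formula is satisfiable. Let $u$ indicate the true literals of a satisfying assignment, and put $w=t=s=0$ and $z_C=\sum_{l\in C}u_l-1$. This point has value $0$. Its only nonzero partial derivatives are positive and occur at variables on their lower bounds. It is therefore a global minimizer with multiplier zero.

Now let $(x,\lambda)$ be any $(\eps,1/\eps-5n)$-KKT pair. By \eqref{eq:test}, a partial derivative of the Lagrangian is at least $-\eps$ if its variable is below the upper bound. It is at most $\eps$ if its variable is above the lower bound.

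Approximate feasibility gives $t<1$. The derivative in $t$ then yields
\[
w\le\eps(1+\eps)\lambda+\eps\le1-(5n-2)\eps<1.
\]
Hence the derivative in $w$ gives $\sum_Cv_C\ge-\eps$. Each $v_C$ is at most $\eps$: if $z_C<3$, use the derivative in $z_C$, and if $z_C=3$, then $v_C\le0$. It follows that the sum of $v_C$ over any set of clauses is at least $-(M+1)\eps$.

If $u_l>0$, the derivative in $u_l$ now gives $u_{\neg l}\le(M+2)\eps$. So the literals with $u_l>(M+2)\eps$ include no complementary pair. Every clause contains one of them, because
\[
\sum_{l\in C}u_l\ge1-w+v_C\ge(5n-M-3)\eps>3(M+2)\eps.
\]
Making these literals true satisfies the formula. Running the supposed algorithm for its polynomial time bound and checking the resulting assignment would thus decide 3-SAT.
\end{proof}

In these instances, $L$ and $\sigma_{\max}$ are polynomially bounded in $n$. The single-loop iteration of Remark~\ref{rem:single} therefore meets the budget $1/\eps$ in polynomially many iterations. The hard budget is smaller only by the factor $1-5n^{1-k}$.

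\section{Conclusions}
For problem \eqref{eq:op}, the existence of a KKT point with a small multiplier does not make such a multiplier cheap to find, even when that point is the only stationary one. Descent from a feasible start reaches the budget $\Delta/\eps$, and slightly smaller budgets require exhaustive search in the worst case. On a fixed domain, under the hypotheses of Corollary~\ref{cor:geometry}, the critical constant budget is $GH$.

One gap remains. For growing budgets on an arbitrary domain with H\"older exponent $\theta$, our bounds just below the threshold are $\Omega(1/\eps^{\theta d})$ and $\mathcal O(1/\eps^d)$. We have not determined which further features of the domain fix the exponent.

\end{document}
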